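# Minimax Regret of Kernel Bandits in Increasing Dimension: Exact Asymptotics on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit optimization over the unit ball of a reproducing kernel Hilbert space on $\mathbb S^{d-1}$, when the dimension grows with the horizon $T$. We determine the minimax regret, including its leading constant. For any normalized kernel $\sum_m c_m\langle x,y\rangle^m$ and $T=d^\alpha$ with non-integer $\alpha>2$, the regret per round converges to $(\sum_{m>\alpha}c_m)^{1/2}$. Reaching this value requires removing the factor $d$ that general kernel bandit algorithms pay for a union bound over actions. Non-adaptive designs cannot avoid this factor. For Matérn kernels, we also obtain exact asymptotics for every super-polynomial horizon with $\log\log T=o(d)$. For the Gaussian kernel, we obtain them in a range of sub-polynomial dimensions, and we determine the regret for all $d$ and $T$ up to a factor $O(\log T)$ that does not depend on $d$.

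## 1 Introduction

A basic question in sequential learning is how many noisy evaluations it takes to maximize an unknown function. The usual model for this question, and for Bayesian optimization, is the kernel bandit [18], in which the function lies in the unit ball of a reproducing kernel Hilbert space (RKHS). For the Gaussian and Matérn kernels, the minimax regret is known up to logarithmic factors when the horizon $T$ grows and the dimension $d$ is fixed [8, 11, 17].

These rates say little about high-dimensional problems. The Matérn rate per round, $T^{-\nu/(2\nu+d)}$, stays close to $1$ until $T$ is exponential in $d$, so the hidden constants decide everything. There is also a gap between the general bounds. In terms of the maximum information gain $\gamma_T$, the cumulative regret is at most $\tilde O(\sqrt{dT\gamma_T})$ [3, 11, 20] and at least $\tilde\Omega(\sqrt{T\gamma_T})$ [13]. The extra $d$ comes from a union bound over a net of actions, and for the linear kernel it is necessary [16]. To our knowledge, it was open whether it is necessary for the standard nonlinear kernels, and what their minimax regret is at a horizon such as $T=d^{3.5}$.

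We answer both questions on the sphere. For polynomial horizons, the regret per round converges to an explicit staircase, for every fixed dot-product kernel. Its steps occur at $T=d^2,d^3,d^4,\dots$, and only the linear part of the kernel pays the extra factor $d$. For Matérn kernels we follow the regret through super-polynomial horizons up to the classical rate, whose leading constant we identify as $d\to\infty$. For the Gaussian kernel, our upper and lower bounds differ by $O(\log T)$ uniformly in the dimension. The main new ingredient is an algorithm that learns the components of degree at most $k$ of the reward, uniformly on the sphere, in $\tilde O(d^k)$ rounds.

### Related work

**Kernel bandits in fixed dimension.** Upper bounds of order $\sqrt{T\gamma_T}$, multiplied by factors depending on the logarithm of the number of actions, appear in [3, 11, 20]. The closest to our work is that of Camilleri, Katz-Samuels and Jamieson [3]. We use their regularized designs and importance-weighted estimates. With a tuned ridge parameter, their method gives a bound of the same order as our Theorem 4, whose new feature is the constant $1+\delta$. Lower bounds were proved by Scarlett, Bogunovic and Cevher [17], by Iwazaki [8] for the Gaussian kernel on the sphere, and by Ma and Scarlett [13] for general kernels. Our Theorem 3 is a standard change-of-measure argument, arranged so that no constant is lost.

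**Structured nonlinear bandits.** Adaptivity is known to save a factor $d$ for certain parametric rewards. Lattimore and Hao [9] show this for phase retrieval. Huang et al. [7] show it for quadratics and for structured low-rank polynomials, using the noisy power method [6], which we also use. Rajaraman et al. [15] treat single-index rewards. We assume only an RKHS norm bound, so the reward may have infinitely many components, each of full rank.

**Kernel regression in increasing dimension.** The staircase behavior of kernel regression in polynomial scaling was established in [5], and exact minimax constants appear in [12]. Medvedev, Vardi and Srebro [14] handle arbitrary scalings by comparing the sample size with cumulative eigenvalue multiplicities. We use this comparison, and their bound on ratios of Gaussian kernel eigenvalues. These works concern $L^2$ error, which does not control optimization here: a function of unit RKHS norm can have a peak of constant height and $L^2$ norm $d^{-10}$.

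## 2 Problem formulation and assumptions

**Kernels on the sphere.** Let $d\ge3$, and equip $\mathbb S^{d-1}$ with the uniform probability measure. We use standard facts about spherical harmonics [1]. The harmonics of degree $j$ form a space of dimension $N_j$, where $N_0=1$ and
$$\frac{N_{j+1}}{N_j}=\frac{2j+d}{2j+d-2}\cdot\frac{j+d-2}{j+1}.\tag{1}$$
Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$. Then $|Q_j|\le1$ on $[-1,1]$, and $\|Q_j(\langle\theta,\cdot\rangle)\|_2^2=1/N_j$ for unit $\theta$. We consider kernels
$$K(x,y)=\sum_{j\ge0}b_jQ_j(\langle x,y\rangle),\qquad b_j\ge0,\qquad\sum_jb_j=1.$$
The eigenvalue of degree $j$ is $\lambda_j=b_j/N_j$. Writing $f=\sum_jf_j$ for the decomposition into harmonics, we have $\|f\|_K^2=\sum_j\|f_j\|_2^2/\lambda_j$. The degree-$j$ component of $K_x=K(x,\cdot)$ has squared RKHS norm $b_j$. Hence $\|f\|_K\le1$ implies $|f|\le1$ and $|f_j|\le\sqrt{b_j}$.

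**Main question.** In round $t$, the learner chooses $x_t\in\mathbb S^{d-1}$ and observes $y_t=f(x_t)+\xi_t$. The noise variables are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed. The learner knows $K$, $\sigma$ and $T\ge2$, and may randomize. We want to determine the minimax average regret and simple regret,
$$\mathcal R(T)=\inf_{\rm alg}\sup_{\|f\|_K\le1}\mathbb E\Big[\max f-\frac1T\sum_{t=1}^Tf(x_t)\Big],\qquad \mathcal S(T)=\inf_{\rm alg}\sup_{\|f\|_K\le1}\mathbb E\big[\max f-f(\hat x)\big],$$
where $\hat x$ is a point recommended after round $T$. The minimax cumulative regret is $T\mathcal R(T)$. Recommending a random $x_t$ shows that $\mathcal S(T)\le\mathcal R(T)$. We do not restrict computation. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\sigma$ and may change from line to line.

**Main tool: tails and multiplicities.** Our bounds depend on the kernel through the following quantities.

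**Definition 1** (Tail and truncated trace). For $k\ge0$ and $\kappa>0$, let
$$\tau_k^2=\sum_{j>k}b_j,\qquad L_k=N_0+\dots+N_k,\qquad\Psi(\kappa)=\sum_{j\ge1}\min(b_j,\kappa N_j).$$

The quantity $T\Psi(1/T)=\sum_{j\ge1}N_j\min(T\lambda_j,1)$ is the usual effective dimension, without the constant mode. Since $N_j$ increases with $j$, for every $k$ we have
$$\min(\tau_k^2,\kappa N_{k+1})\le\Psi(\kappa),\qquad\kappa+\Psi(\kappa)\le\tau_k^2+\kappa L_k.\tag{2}$$
When the dimension varies, we use the same kernel in every dimension.

**Assumption 2** (Fixed kernel). We have $K(x,y)=\sum_{m\ge0}c_m\langle x,y\rangle^m$, where the $c_m\ge0$ sum to $1$ and do not depend on $d$. We write $\bar\tau_k^2=\sum_{m>k}c_m$.

This covers the Gaussian kernel $\exp(-\|x-y\|^2/2\ell^2)$, the Matérn kernels, and the normalized ReLU neural tangent kernel.

## 3 Bounds for any dimension and horizon

The three bounds in this section are non-asymptotic and do not need Assumption 2.

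**Theorem 3** (Regret lower bound). For every $\kappa>0$,
$$\mathcal S(T)\ge\Big(1-\frac{\sqrt{T\kappa}}\sigma\Big)\sqrt{\Psi(\kappa)}.$$

Let $\mathcal X$ be a finite $1/T$-net of the sphere for the pseudometric $\|K_x-K_y\|_K$, and put $H=\log(T|\mathcal X|)$. For the Gaussian and Matérn kernels, this pseudometric is at most a constant times a power of $\|x-y\|$. For them we can therefore take $H=O(d\log T)$.

**Theorem 4** (Regret upper bound with a union bound). Let $\kappa,\delta\in(0,1]$. If $T\kappa\ge C\delta^{-6}H$, then
$$\mathcal R(T)\le(1+\delta)\sqrt{\kappa+\Psi(\kappa)}.$$

The two bounds have the same form, but they use $\kappa\approx1/T$ and $\kappa\approx d/T$, respectively. Consecutive low-degree multiplicities differ by a factor of order $d$, so the two bounds are one degree apart. Our main theorem closes this gap.

**Theorem 5** (Regret upper bound without a union bound). Let $k\ge2$ and $\varepsilon\in(0,1)$. If
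$$T\ge d^k\,\big(k\log(d/\varepsilon)\big)^{Ck}\,\varepsilon^{-C},$$
then $\mathcal R(T)\le\tau_k+\varepsilon$.

## 4 Increasing dimension

We now let $d\to\infty$ with $T=T(d)$. We write $u\sim v$ if $u/v\to1$.

**Corollary 6** (Dot-product kernels with polynomial horizon). Under Assumption 2, the following hold.

1. If $T=o(d^2)$, then $\mathcal R(T)$ and $\mathcal S(T)$ converge to $\bar\tau_0$.
2. If $k\ge2$ is fixed and $d^k(\log d)^{Ck}\le T=o(d^{k+1})$, then both converge to $\bar\tau_k$.

In particular, for $T=\Theta(d^\alpha)$ with non-integer $\alpha>2$,
$$\lim_{d\to\infty}\mathcal R(T)=\lim_{d\to\infty}\mathcal S(T)=\Big(\sum_{m>\alpha}c_m\Big)^{1/2}.$$

For the Gaussian kernel with $\ell=1$, the limit is about $0.795$ for $\alpha<2$, $0.283$ for $2<\alpha<3$, and $0.138$ for $3<\alpha<4$. It does not depend on the noise level.

In fixed dimension, nearly optimal simple regret can be achieved by choosing the query points before seeing any reward [19]. In increasing dimension this costs a full step of the staircase.

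**Proposition 7** (Non-adaptive designs). Under Assumption 2, let $k\ge1$ be fixed and $T=o(d^{k+1})$. Any algorithm that chooses $x_1,\dots,x_T$ independently of the observations has worst-case simple regret at least $\bar\tau_{k-1}-o(1)$.

Thus, for $k\ge2$ and $\bar\tau_k<\varepsilon<\bar\tau_{k-1}$, simple regret $\varepsilon$ takes $\tilde\Theta(d^k)$ adaptive evaluations and $\Omega(d^{k+1})$ non-adaptive ones.

We next consider dimensions that are sub-polynomial in the horizon.

**Corollary 8** (Matérn kernels with sub-polynomial dimension). Let $K$ be the Matérn kernel with smoothness $\nu>0$ and length scale $\ell$, and put $a=(\nu/\ell^2)^\nu/\Gamma(\nu+1)$. Suppose that $\log T/\log d\to\infty$ and $\log\log T=o(d)$. Let $k$ be the largest integer with $\binom{d+k-1}k(k+k^2/d)^\nu\le T$. Then
$$\mathcal R(T)\sim\mathcal S(T)\sim\sqrt a\,(k+k^2/d)^{-\nu/2}.$$
This has the following explicit forms.

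1. If $\log T=o(d)$, then $\mathcal R(T)\sim\sqrt a\,\big(\log(d/\log T)/\log T\big)^{\nu/2}$.
2. If $\log T\sim\rho d$ with $\rho>0$, then $\mathcal R(T)\sim\sqrt a\,\big(u(1+u)d\big)^{-\nu/2}$, where $(1+u)\log(1+u)-u\log u=\rho$.
3. If $d=o(\log T)$, then $\mathcal R(T)\sim\sqrt a\,(e^2/d)^{\nu/2}\,T^{-\nu/(2\nu+d-1)}$.

The third case is the classical rate on a domain of dimension $d-1$, now with its leading constant.

**Corollary 9** (Gaussian kernel). Let $K$ be the Gaussian kernel with fixed $\ell$, and put $\beta=\ell^{-2}$.

1. Let $T=\lceil d^{k+u}\rceil$, where $u\in(0,1)$ is fixed and the integer $k\to\infty$ satisfies $k=o(\log d/\log\log d)$. Then
$$\mathcal R(T)\sim\mathcal S(T)\sim\Big(\frac{e^{-\beta}\beta^{k+1}}{(k+1)!}\Big)^{1/2}.$$
2. For all $d\ge3$ and $T\ge2$, with constants depending only on $\ell$ and $\sigma$,
$$c\sqrt{\Psi(1/T)}\le\mathcal S(T)\le\mathcal R(T)\le C\log T\sqrt{\Psi(1/T)}.$$

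**Remark 10** (Effective dimension). Let $T=\Theta(d^\alpha)$ with $\alpha$ not an integer. By (2), $\sqrt{\Psi(1/T)}\to\bar\tau_{\lfloor\alpha\rfloor}$. So the effective dimension predicts the limiting regret exactly when $\alpha>2$. It fails to do so when $1<\alpha<2$ and $c_1>0$, because the linear part takes $d^2$ rounds to learn.

## 5 Proofs outline

We describe the ideas here and give complete proofs in the appendices.

**Proof sketch of Theorem 3.** We place a peak of height $\sqrt{\Psi(\kappa)}$ and squared $L^2$ norm at most $\kappa$ at a random location. If $T\kappa\ll1$, the learner cannot distinguish this reward from zero.

**Proof sketch of Theorem 4.** Put $\psi^2=\kappa+\Psi(\kappa)$. Phased elimination estimates $f$ on the nearly optimal actions, up to a bias of size $\psi$. Maximizing the estimate can lose $2\psi$, since the bias enters both at the optimum and at the chosen action. However, the bias at the chosen action is observed. Correcting it by stochastic gradient descent barely increases the Hilbert norm of the error, so we pay $\psi$ only once.

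**Proof sketch of Theorem 5.** By the same correction step, it suffices to learn each $f_j$ with $j\le k$ uniformly. Write $f_j(x)=A_j(x,\dots,x)$ for a symmetric tensor $A_j$. The RKHS constraint bounds its Frobenius norm independently of $d$. Sampling from the Poisson kernel lets us query the harmonic extension of $f$ inside the ball, where the degrees can be separated. This gives noisy access to $A_j$.

Contracting $j-2$ indices with random unit vectors leaves a matrix of Frobenius norm about $d^{-(j-2)/2}$. The noisy power method finds its few important directions in about $d^2\cdot d^{j-2}$ rounds. A number of contractions independent of $d$ reveals a subspace outside which $A_j$ is uniformly small. We then need a union bound only inside this subspace.

**Proof sketch of the corollaries.** For polynomial horizons, $\tau_k\to\bar\tau_k$, and Theorems 3 and 5 match. For Matérn kernels at longer horizons, multiplying the degree by $1+\delta$ changes the tail only slightly, but multiplies $L_k$ by much more than $d\log T$. Hence Theorems 3 and 4 match.

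## 6 Summary

We determined the exact asymptotic minimax regret of kernel bandits on the sphere, for every fixed dot-product kernel at polynomial horizons and for Matérn kernels at super-polynomial horizons with $\log\log T=o(d)$. The factor $d$ in the general upper bounds is needed for the linear part of the kernel and for non-adaptive designs, but adaptive algorithms avoid it at all higher degrees.

Two questions remain. We locate the steps at $T\approx d^k$ only up to logarithmic factors, and do not describe the regret within them. For the Gaussian kernel at horizons beyond the first part of Corollary 9, our bounds leave a factor $O(\log T)$.

## Appendix A: Lower bounds

### A.1 Proof of Theorem 3

Write $\Psi=\Psi(\kappa)$, which we may assume is positive, and $w_j=\min(b_j,\kappa N_j)$. For $\theta\in\mathbb S^{d-1}$, let
$$f_\theta(x)=\Psi^{-1/2}\sum_{j\ge1}w_jQ_j(\langle\theta,x\rangle).$$
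Then $|f_\theta|\le f_\theta(\theta)=\sqrt\Psi$, and
$$\|f_\theta\|_K^2=\frac1\Psi\sum_{j\ge1:\,b_j>0}\frac{w_j^2}{b_j}\le1,\qquad\|f_\theta\|_2^2=\frac1\Psi\sum_{j\ge1}\frac{w_j^2}{N_j}\le\kappa.$$

Draw $\theta$ uniformly. Let $P_1$ be the joint law of $\theta$, the transcript and $\hat x$ when the reward is $f_\theta$. Let $P_0$ be the same law when the reward is $0$. Under $P_0$, the vector $\theta$ is independent of everything else. Hence $\mathbb E_0f_\theta(\hat x)=0$, and by the chain rule,
$$\mathrm{KL}(P_0\|P_1)=\frac1{2\sigma^2}\sum_t\mathbb E_0f_\theta(x_t)^2\le\frac{T\kappa}{2\sigma^2}.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{T\kappa}/(2\sigma)$. Therefore $\mathbb E_1f_\theta(\hat x)\le\sqrt{\Psi T\kappa}/\sigma$, which proves the theorem. ∎

### A.2 Short horizons and non-adaptive designs

We prove Proposition 7 and the lower bound in Corollary 6(1). We use the fact that $\tau_i\to\bar\tau_i$ for fixed $i$, proved in Lemma 16.

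Fix $0\le r<m$ and put $\rho^2=\tau_r^2-\tau_m^2$, which we may assume is positive. Let
$$g=\rho^{-1}\sum_{j=r+1}^mb_jQ_j,\qquad f_\theta=g(\langle\theta,\cdot\rangle).$$
Then $\|f_\theta\|_K=1$, $\max f_\theta=\rho$ and $\|f_\theta\|_2^2\le1/N_{r+1}$. Markov's inequality for polynomials gives $|g'|\le m^2$ on $[-1,1]$. Since $f_\theta$ has mean zero, this also gives $|g(0)|\le m^2/\sqrt d$. Under any prior on $\theta$, the expected simple regret is therefore at least
$$\rho-m^2\Big(d^{-1/2}+\sqrt{\mathbb E\langle\theta,\hat x\rangle^2}\Big).$$
It suffices to show that $\mathbb E\langle\theta,\hat x\rangle^2\to0$. Letting $d\to\infty$ and then $m\to\infty$ gives the lower bound $\bar\tau_r$.

**Non-adaptive designs.** Take $r=k-1$ and $\theta$ uniform, and define $P_0,P_1$ as above. The queries are now independent of $\theta$ under $P_1$ as well. Thus $\mathrm{KL}(P_1\|P_0)\le T/(2\sigma^2N_k)=o(d)$. The even moments of $\sqrt d\,\theta_1$ are at most those of a standard Gaussian, so $\mathbb E_0e^{d\langle\theta,\hat x\rangle^2/4}\le\sqrt2$. The Donsker–Varadhan inequality gives
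$$\tfrac d4\,\mathbb E_1\langle\theta,\hat x\rangle^2\le\mathrm{KL}(P_1\|P_0)+\log\sqrt2=o(d).$$

**Horizons $T=o(d^2)$.** We use Assouad's method. Take $r=0$ and $\theta$ uniform on $\{\pm d^{-1/2}\}^d$. Fix all coordinates $\theta_{-i}$ other than the $i$-th. Let $p_\pm$ be the laws of the transcript and $\hat x$ for the two values of $\theta_i$, and let $h_i^2=\int(\sqrt{p_+}-\sqrt{p_-})^2$.

Flipping $\theta_i$ changes $f_\theta(x)$ by at most $2m^2|x_i|/\sqrt d$. Since $h_i^2$ is at most the KL divergence in either direction,
$$\sum_i\mathbb Eh_i^2\le\frac{2m^4}{\sigma^2d}\sum_{i,t}\mathbb E\,x_{t,i}^2=\frac{2m^4T}{\sigma^2d}.$$
Let $\varphi_i=\hat x_i\sum_{l\ne i}\theta_l\hat x_l$, so that $|\varphi_i|\le|\hat x_i|$. By Cauchy–Schwarz,
$$\mathbb E[\theta_i\varphi_i\mid\theta_{-i}]=\frac1{2\sqrt d}\int\varphi_i\,(p_+-p_-)\le\frac{h_i}{\sqrt d}\sqrt{\mathbb E[\hat x_i^2\mid\theta_{-i}]}.$$
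Summing over $i$ and applying Cauchy–Schwarz again,
$$\mathbb E\langle\theta,\hat x\rangle^2=\frac1d+\sum_i\mathbb E\,\theta_i\varphi_i\le\frac1d+\frac{m^2\sqrt{2T}}{\sigma d}\to0.\qquad∎$$

## Appendix B: Upper bounds

### B.1 Paying for the bias once

The following lemma uses the classical potential argument for gradient descent on the square loss [2].

**Lemma 11** (Greedy play with correction). Let $\delta\in(0,1]$ and $\psi>0$. Suppose that on a compact set $\mathcal A$,
$$f(x)=p(x)+\langle\phi_x,u\rangle+e(x).$$
Here $p$ and the Hilbert-valued map $\phi$ are known and continuous, $\|\phi_x\|\le\psi$, $\|u\|\le1$ and $|e|\le\delta^2\psi$. If $n\ge\delta^{-6}(1+\sigma^2/\psi^2)$, then some $n$-round algorithm has expected average regret at most $(1+5\delta)\psi$ relative to $\max_{\mathcal A}f$.

*Proof.* Let $u_1=0$ and $\gamma=1/(n\delta^2\psi^2)$. Play a maximizer $x_t$ of $p(x)+\langle\phi_x,u_t\rangle$ over $\mathcal A$, and update
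$$u_{t+1}=u_t+\gamma\big(y_t-p(x_t)-\langle\phi_{x_t},u_t\rangle\big)\phi_{x_t}.$$
Put $\Delta_t=\|u-u_t\|^2$, $g_t=\langle\phi_{x_t},u-u_t\rangle$ and $e_t=e(x_t)$. Since $\gamma\psi^2\le1$,
$$\mathbb E[\Delta_{t+1}\mid\text{past}]\le\Delta_t-2\gamma g_t(g_t+e_t)+\gamma(g_t+e_t)^2+\gamma^2\psi^2\sigma^2=\Delta_t-\gamma g_t^2+\gamma e_t^2+\gamma^2\psi^2\sigma^2.$$
Summing, we get for every $t\le n$ that
$$\mathbb E\Delta_{t+1}+\gamma\sum_{s\le t}\mathbb Eg_s^2\le1+\delta^2+\frac{\sigma^2}{n\delta^4\psi^2}\le1+2\delta^2.$$
Hence $\mathbb E\sqrt{\Delta_t}\le1+\delta^2$ and $\frac1n\sum_t\mathbb E|g_t|\le\sqrt3\,\delta\psi$. By the choice of $x_t$, every $x\in\mathcal A$ satisfies
$$f(x)-f(x_t)\le\psi\sqrt{\Delta_t}-g_t+2\delta^2\psi.$$
Averaging over $t$ proves the lemma. ∎

### B.2 Proof of Theorem 4

Put $\psi^2=\kappa+\Psi(\kappa)\le2$ and $D=\psi^2/\kappa\ge1$. The next lemma follows the design approach of [3].

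**Lemma 12** (Estimation on a set of actions). Let $\mathcal A\subseteq\mathcal X$ and $\varepsilon\in(0,2]$. With $CDH/\varepsilon^2$ plays in $\mathcal A$, one can compute $p$ and $\phi$ with the following property. With probability at least $1-T^{-3}$, we have $f(x)=p(x)+\langle\phi_x,u\rangle+e(x)$ on $\mathcal A$, where $\|\phi_x\|\le\psi$, $\|u\|\le1$ and $|e|\le\varepsilon$.

*Proof.* For a distribution $\pi$ on $\mathcal A$, let $\Sigma=\sum_x\pi(x)K_x\otimes K_x$, an operator on the RKHS. Choose $\pi$ to maximize $\log\det(I+\Sigma/\kappa)$. The first-order condition gives, for every $x\in\mathcal A$,
$$\langle K_x,(\Sigma+\kappa)^{-1}K_x\rangle\le\operatorname{tr}\Sigma(\Sigma+\kappa)^{-1}.$$
The operator $\Sigma(\Sigma+\kappa)^{-1}$ is dominated by both $I$ and $\Sigma/\kappa$. Its trace over the harmonics of degree $j$ is therefore at most $\min(N_j,b_j/\kappa)$, and its full trace is at most $D$.

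Play $n$ independent points $x_s\sim\pi$, and set
$$p(x)=\frac1n\sum_sw(x,x_s)y_s,\qquad w(x,z)=\langle K_x,(\Sigma+\kappa)^{-1}K_z\rangle.$$
We have $|w(x,x_s)|\le D$ and $\mathbb Ew(x,x_s)^2\le D$. Hence $\mathbb E|w(x,x_s)y_s|^i\le C^i\,i!\,D^{i-1}$ for $i\ge2$. By Bernstein's inequality,
$$\mathbb P\big(|p(x)-\mathbb Ep(x)|>\varepsilon\big)\le2e^{-cn\varepsilon^2/D}.$$
A union bound over $\mathcal A$ controls $e=\mathbb Ep-p$. Finally, $f(x)-\mathbb Ep(x)=\kappa\langle K_x,(\Sigma+\kappa)^{-1}f\rangle$. So we can take $\phi_x=\sqrt\kappa(\Sigma+\kappa)^{-1/2}K_x$ and $u=\sqrt\kappa(\Sigma+\kappa)^{-1/2}f$. ∎

We now prove the theorem. After rescaling $\delta$, it suffices to obtain $(1+C\delta)\psi$ for $\delta\le1/2$. The hypothesis gives $1/T\le\delta\kappa\le\delta\psi$, so the best point of $\mathcal X$ is within $\delta\psi$ of $\max f$.

Start with $\mathcal A=\mathcal X$. For $\varepsilon_i=2^{1-i}$, $i=0,1,\dots$, as long as $\varepsilon_i\ge\psi$, apply Lemma 12 with accuracy $\varepsilon_i$. Then discard the points with $p(x)<\max_{\mathcal A}p-4\varepsilon_i$.

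Suppose that all applications succeed. Then $|p-f|\le2\varepsilon_i$ in phase $i$. The best point of $\mathcal X$ survives, and every survivor is within $9\varepsilon_i$ of $\max f$. So each play in phase $i$ has regret at most $18\varepsilon_i$. The phases use at most $CDH/\psi^2=CH/\kappa$ rounds, and their total regret is at most $CDH/\psi=C\psi H/\kappa\le\delta\psi T$.

Apply Lemma 12 once more, with accuracy $\delta^2\psi$. This takes at most $CH/(\kappa\delta^4)$ rounds, each with regret at most $18\psi$. In total, at most $\delta T$ rounds have been used. At least $T/2\ge\delta^{-6}(1+\sigma^2/\psi^2)$ remain, and we apply Lemma 11 to them.

The probability that some application of Lemma 12 fails is at most $T^{-2}$, and regret per round never exceeds $2$. The expected average regret is therefore at most $(1+C\delta)\psi$. ∎

### B.3 Proof of Theorem 5

Each $f_j$ extends to a harmonic polynomial $F_j(z)=A_j(z,\dots,z)$, where $A_j$ is a symmetric traceless tensor. For a standard Gaussian vector $Z$, we have $\mathbb EF_j(Z)^2=j!\|A_j\|_F^2$ and $\mathbb E\|Z\|^{2j}=d(d+2)\cdots(d+2j-2)$. Since $\|f_j\|_2^2\le\lambda_j\le1/N_j$,
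$$\|A_j\|_F^2\le\frac{d(d+2)\cdots(d+2j-2)}{j!\,N_j}=\prod_{i=0}^{j-2}\frac{d+2i}{d-1+i}\le2^j.\tag{3}$$

A *$(W,\chi)$-oracle* for a tensor $A$ of order $j$ takes vectors $x_1,\dots,x_j$ of norm at most $1$. It returns a fresh random variable whose mean is within $\chi$ of $A(x_1,\dots,x_j)$, and whose deviation from its mean is sub-Gaussian with parameter $W$. We always take $W\ge1$.

**Lemma 13** (Access to one degree). For integers $q\ge j\ge1$, one bandit round simulates one call to a $\big(C(6q^2)^j,\ (6q^2)^j2^{-q}\big)$-oracle for $A_j$.

*Proof.* Let $\|z\|<1$. Play a point drawn from the Poisson kernel, whose density on the sphere is $x\mapsto(1-\|z\|^2)/\|z-x\|^d$. The observation has mean $F(z)=\sum_iF_i(z)$, the harmonic extension of $f$.

Consider polynomials of degree at most $q$, with the supremum norm on $[-\frac12,\frac12]$. Applying Markov's inequality $j$ times shows that the coefficient of $t^j$ is a linear functional of norm at most $(2q^2)^j$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\mu$ on $[-\frac12,\frac12]$ with $\|\mu\|\le(2q^2)^j$. Since $F(tz)=\sum_it^iF_i(z)$ and $|F_i|\le1$ on the unit ball,
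$$\Big|\int F(tz)\,d\mu(t)-F_j(z)\Big|\le\|\mu\|2^{-q}\qquad\text{for }\|z\|\le1.$$

Draw independent uniform signs $s_1,\dots,s_j$, and put $z=\frac1j\sum_is_ix_i$. By polarization,
$$A_j(x_1,\dots,x_j)=\frac{j^j}{j!}\,\mathbb E\big[s_1\cdots s_jF_j(z)\big].$$
Draw $t$ from $|\mu|/\|\mu\|$, and obtain an observation $y$ with mean $F(tz)$. Return
$$\frac{j^j}{j!}\,\|\mu\|\,\frac{d\mu}{d|\mu|}(t)\,s_1\cdots s_j\,y.$$
Both bounds follow from $j^j/j!\le e^j$ and $|y|\le1+|\xi|$. ∎

The next lemma is a version of the noisy power method [6, 7] that needs no eigengap.

**Lemma 14** (Important directions of a matrix). Let $\eta\in(0,1/2)$ and $\zeta=\eta^4/1000$. Suppose we have a $(W,\zeta/2d)$-oracle for a symmetric $d\times d$ matrix $M$. There is an algorithm that makes at most $W^2d^2(\eta^{-1}\log d)^C$ calls and returns a subspace of dimension at most $C/\eta^2$. If $\|M\|_F\le1$, then with probability at least $1-\eta$, every unit $x$ orthogonal to this subspace satisfies $\|Mx\|\le2\eta$.

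*Proof.* For a unit vector $v$, a *noisy product* estimates each coordinate of $Mv$ by averaging $CW^2d\zeta^{-2}\log(d/\eta)$ calls. Write the result as $Mv+g$. The mean of $g$ has norm at most $\zeta/(2\sqrt d)$, and its coordinates are independent and sub-Gaussian. Hence, for any orthonormal basis determined before the product, with probability at least $1-(\eta/d)^{20}$,
$$|\langle g,u\rangle|\le\zeta/\sqrt d\ \text{ for every basis vector }u,\qquad\text{and therefore }\|g\|\le\zeta.\tag{4}$$

The algorithm maintains a subspace $V$, initially $\{0\}$. Let $P$ be the projection onto $V^\perp$. A *search* starts from a uniform unit vector $v\in V^\perp$ and repeats the following step at most $\lceil\log_2(\sqrt d/\zeta)\rceil$ times.

- Compute $w=P(Mv+g)$ by a noisy product.
- If $\|w\|\ge\eta/4$, add $v$ to $V$ and end the search successfully.
- Otherwise replace $v$ by $w/\|w\|$, keeping $v$ if $w=0$.

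We stop at the first unsuccessful search, or when $V=\mathbb R^d$, or after $R=\lceil64/\eta^2\rceil+1$ searches. Let $v_1,v_2,\dots$ be the orthonormal vectors added. The output is the span of these vectors and of their noisy products. The bounds on the dimension and the number of calls follow.

With probability at least $1-\eta/2$, every product satisfies (4) for an eigenbasis of the current matrix $PMP$. Then each $v_i$ has $\|Mv_i\|\ge\eta/4-\zeta\ge\eta/8$. Since $\sum_i\|Mv_i\|^2\le1$, fewer than $R$ searches succeed.

Suppose that a search starts with $\|PMP\|\ge\eta$. Let $u\in V^\perp$ be a basis eigenvector whose eigenvalue has absolute value at least $\eta$. The starting vector satisfies
$$|\langle u,v\rangle|\ge\frac{2\zeta}{\eta\sqrt d}\tag{5}$$
except with probability at most $2\zeta/\eta$. Over $R$ searches, these probabilities sum to less than $\eta/2$. Under (4) and (5), we have $|\langle u,w\rangle|\ge\frac\eta2|\langle u,v\rangle|$. So every step with $\|w\|<\eta/4$ at least doubles $|\langle u,v\rangle|$. As this quantity cannot exceed $1$, the search succeeds.

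Consequently $\|PMP\|<\eta$ at termination. Let $x$ be a unit vector orthogonal to the output. Then $|\langle Mv_i,x\rangle|\le\zeta$ by (4), and
$$\|Mx\|^2=\|PMPx\|^2+\sum_i\langle Mv_i,x\rangle^2\le\eta^2+R\zeta^2\le4\eta^2.\qquad∎$$

A tensor of bounded Frobenius norm is known to have a low-rank approximation in spectral norm [4]. We find one with few noisy queries by using random contractions, a standard device in tensor decomposition [10].

**Lemma 15** (Uniform recovery of a tensor). Let $A$ be a symmetric tensor of order $j\ge1$ with $\|A\|_F\le1$, and let $\eta\in(0,1/2)$. Suppose we have a $(W,(\eta/d)^{Cj})$-oracle for $A$. With at most
$$W^2d^{\max(j,2)}\big(2^j\eta^{-1}\log d\big)^C$$
calls, one can compute a polynomial $p$ such that, with probability at least $1-4\eta$,
$$\sup_{\|x\|=1}|p(x)-A(x,\dots,x)|\le4j\eta.$$

*Proof.* **Part 1: finding a subspace.** If $j=1$, take $V=\mathbb R^d$. Otherwise, let $z_3,\dots,z_j$ be independent and uniform on $\{\pm1\}^d$, and put $M=A(\cdot,\cdot,z_3,\dots,z_j)$. The matrix $G=\mathbb EM^2$ satisfies
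$$x^\top Gx=\|A(x,\cdot,\dots,\cdot)\|_F^2.$$
We have $\mathbb E\|M\|_F^2\le1$. For random signs $s_i$ and vectors $a_i$ in a Hilbert space, $\mathbb E\|\sum_is_ia_i\|^4\le3(\sum_i\|a_i\|^2)^2$. Applying this to each $z_i$ in turn gives $\mathbb E\|M\|_F^4\le3^{j-2}$.

Take $m=\lceil3^j\eta^{-5}\rceil$ independent copies $M_1,\dots,M_m$. By Markov's inequality, with probability at least $1-2\eta$,
$$\Big\|\frac1m\sum_iM_i^2-G\Big\|_F\le\eta^2\qquad\text{and}\qquad\max_i\|M_i\|_F\le m.$$
Query $A$ with last arguments $z_3/\sqrt d,\dots,z_j/\sqrt d$ and rescale the answer. This gives an oracle for $M_i/m$ whose noise and bias are larger by a factor at most $d^{(j-2)/2}$. Its bias is small enough to apply Lemma 14 with parameter $\eta/m$.

Do this for every $i$, and let $V$ be the sum of the resulting subspaces. The number of calls is at most $W^2d^{j-2}\cdot d^2(2^j\eta^{-1}\log d)^C$, and $\dim V\le(2^j/\eta)^C$. Except with additional probability $\eta$, every unit $x\perp V$ has $\|M_ix\|\le2\eta$ for all $i$. It follows that $\|A(x,\cdot,\dots,\cdot)\|_F^2\le5\eta^2$. Let $\Pi$ be the projection onto $V$. Replacing the arguments one at a time gives
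$$|A(x,\dots,x)-A(\Pi x,\dots,\Pi x)|\le3j\eta\qquad\text{for }\|x\|=1.$$

**Part 2: estimation on the subspace.** Let $r=\dim V$. Estimate each of the $r^j$ entries of $A$ in an orthonormal basis of $V$ by averaging
$$n=\big\lceil CW^2\eta^{-2}\big(j^2r+\log(1/\eta)\big)\big\rceil$$
calls, and denote the result by $\hat A$. Its bias has Frobenius norm at most $d^{j/2}(\eta/d)^{Cj}\le\eta/2$.

At any fixed tuple of unit vectors, $\hat A-\mathbb E\hat A$ is sub-Gaussian with parameter $W/\sqrt n$. Its supremum over all such tuples is at most twice its maximum over tuples from a $1/(2j)$-net of the unit sphere of $V$. There are at most $(5j)^{jr}$ of these tuples. So the supremum is at most $\eta/2$ with probability at least $1-\eta$.

We return $p(x)=\hat A(\Pi x,\dots,\Pi x)$. This part uses $r^jn\le d^jn$ calls. That is within the stated bound, because $r=d$ when $j=1$ and $r\le(2^j/\eta)^C$ otherwise. ∎

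We now prove Theorem 5. Set $\delta=\varepsilon/15$, $\eta=\delta^3/16^k$ and $q=\lceil C_1k\log(d/\eta)\rceil$. Since $k\le1/\eta$, a large enough constant $C_1$ makes the bias $(6q^2)^k2^{-q}$ smaller than Lemma 15 requires. The noise parameter in Lemma 13 is then at most $(k\log(d/\varepsilon))^{Ck}$.

By (3), we can apply Lemma 15 to $2^{-j/2}A_j$ for each $1\le j\le k$. We also estimate the constant $f_0$ to within $\eta$, with probability at least $1-\eta$, by averaging $C\eta^{-3}$ uniform plays. Adding the estimates gives a polynomial $p$ such that, with probability at least $1-4(k+1)\eta\ge1-\delta$,
$$\Big\|p-\sum_{j\le k}f_j\Big\|_\infty\le2^{k/2}\cdot4k(k+1)\eta\le\delta^3.$$
By the hypothesis on $T$, this takes at most $\delta T$ rounds.

For the remaining rounds, apply Lemma 11 on the whole sphere. Take $u=\sum_{j>k}f_j$, let $\phi_x$ be the part of $K_x$ of degree greater than $k$, and put $\psi=\tau_k+\delta$. The hypothesis on $T$ leaves enough rounds for the lemma. Counting exploration, failure and the final stage, the expected average regret is at most
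$$2\delta+2\delta+(1+5\delta)(\tau_k+\delta)\le\tau_k+\varepsilon.\qquad∎$$

## Appendix C: Eigenvalue tails and proofs of the corollaries

In this appendix, constants may also depend on the fixed kernel, but not on $d$ or $T$.

### C.1 Eigenvalue tails

**Lemma 16** (From Taylor coefficients to harmonics). Under Assumption 2, the following hold.

1. We have $c_{k+1}\big(1-\frac{(k+1)^2}{d-2}\big)\le\tau_k^2\le\bar\tau_k^2$. For fixed $k$, $\tau_k\to\bar\tau_k$ as $d\to\infty$.
2. Suppose $\bar\tau_m^2\sim am^{-\nu}$ as $m\to\infty$, with $a,\nu>0$. Then $\tau_k^2\sim a(k+k^2/d)^{-\nu}$ whenever both $k$ and $d$ tend to infinity.

*Proof.* **Part 1.** The recurrence
$$tQ_j(t)=\frac{j+d-2}{2j+d-2}Q_{j+1}(t)+\frac j{2j+d-2}Q_{j-1}(t)$$
shows that $t^m=\sum_{j\le m}p_{mj}Q_j(t)$ for a probability vector $(p_{mj})_j$. It also gives
$$p_{mm}=\prod_{j<m}\Big(1-\frac j{2j+d-2}\Big)\ge1-\frac{m^2}{d-2}.$$
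Let $(\mathsf M,\mathsf J)$ equal $(m,j)$ with probability $c_mp_{mj}$. Then $\mathsf J\le\mathsf M$ and $\tau_k^2=\mathbb P(\mathsf J>k)$. Hence $\sum_{m>k}c_mp_{mm}\le\tau_k^2\le\bar\tau_k^2$, which proves the first part.

**Part 2.** Let $\omega_j=j(j+d-2)/(d-1)$. This is increasing in $j$ and at most $j^2$. Differentiating the equation $(1-t^2)Q_j''-(d-1)tQ_j'+(d-1)\omega_jQ_j=0$ repeatedly at $t=1$ gives
$$Q_j^{(q)}(1)=\prod_{i=0}^{q-1}\frac{(d-1)(\omega_j-\omega_i)}{d-1+2i}\ge0.$$
The expansion of $t^m$ gives $\mathbb E[Q_{\mathsf J}^{(q)}(1)\mid\mathsf M]=\mathsf M(\mathsf M-1)\cdots(\mathsf M-q+1)$. Taking $q=1,2$, we obtain
$$\mathbb E[\omega_{\mathsf J}\mid\mathsf M]=\mathsf M,\qquad\operatorname{Var}(\omega_{\mathsf J}\mid\mathsf M)=\frac{2\mathsf M(\mathsf M-1)}{d-1}.$$
Now fix an integer $q>\nu$. If $\omega_j\ge2q^2$, then $Q_j^{(q)}(1)\ge(\omega_j/2)^q/q!$. So for $x\ge2q^2$, Markov's inequality gives $\mathbb P(\omega_{\mathsf J}>x\mid\mathsf M)\le C(\mathsf M/x)^q$.

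Take $x=\omega_k\sim k+k^2/d$, and fix $\delta\in(0,1/2)$. Combining the last bound with Chebyshev's inequality gives
$$\tau_k^2\ge\Big(1-\frac C{\delta^2d}\Big)\mathbb P\big(\mathsf M>(1+\delta)x\big),$$
$$\tau_k^2\le\mathbb P\big(\mathsf M>(1-\delta)x\big)+\frac C{\delta^2d}\,\mathbb P(\mathsf M>\delta x)+C\,\mathbb E\big[(\mathsf M/x)^q\mathbf 1\{\mathsf M\le\delta x\}\big].$$
The middle term is $o(x^{-\nu})$. Integrating the tail of $\mathsf M$ bounds the last term by $C\delta^{q-\nu}x^{-\nu}$. Letting $\delta\to0$ completes the proof. ∎

For the Gaussian kernel $e^{-\beta(1-\langle x,y\rangle)}$, the variable $\mathsf M$ is Poisson with mean $\beta$. We use the following bound from [14], valid for all $\beta>0$ and $j\ge0$:
$$\frac\beta{2j+d+\beta}<\frac{\lambda_{j+1}}{\lambda_j}<1.\tag{6}$$

The Matérn kernel is $\frac{2^{1-\nu}}{\Gamma(\nu)}z^\nu\mathrm K_\nu(z)$, where $z=\sqrt{2\nu}\,\|x-y\|/\ell$ and $\mathrm K_\nu$ is the modified Bessel function. It equals $\mathbb Ee^{-z^2/(4G)}$ for $G\sim\mathrm{Gamma}(\nu,1)$. It is thus a mixture of Gaussian kernels with $\beta=\nu/(\ell^2G)$, and its eigenvalues decrease by (6).

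Let $G_m\sim\mathrm{Gamma}(m,1)$ be independent of $G$. We have $\mathbb P(G\le s)=s^\nu/\Gamma(\nu+1)+O(s^{\nu+1})$, and $\mathbb EG_m^{-r}\sim m^{-r}$ for fixed $r$. Therefore
$$\mathbb P(\mathsf M\ge m)=\mathbb P(G\,G_m\le\nu/\ell^2)\sim am^{-\nu},\qquad a=\frac{(\nu/\ell^2)^\nu}{\Gamma(\nu+1)}.$$
So Lemma 16(2) applies to the Matérn kernel.

### C.2 Proof of Corollary 6

Uniformly random play has regret $\max f-f_0\le\tau_0$. Together with Appendix A.2, this proves the first part.

For the second part, take $\kappa=1/N_{k+1}$ in Theorem 3. Then $T\kappa\to0$, and $\Psi(\kappa)\ge\tau_k^2$ by (2). In the other direction, Theorem 5 applies for every fixed $\varepsilon$ once $d$ is large. Both bounds converge to $\bar\tau_k$ by Lemma 16(1), after letting $\varepsilon\to0$. ∎

### C.3 Proof of Corollary 8

Let $B_j=\binom{d+j-1}j$. Then $B_j\le L_j\le2B_j$ and $B_{j+1}/B_j=1+(d-1)/(j+1)$. Since $T$ is super-polynomial in $d$, we have $k\to\infty$. The definition of $k$ and Lemma 16(2) give
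$$B_k\le CT\tau_k^2,\qquad B_{k+1}\ge cT\tau_k^2.$$
Fix $\delta\in(0,1/2)$, and let $k_\pm=\lfloor(1\pm\delta)k\rfloor$. For large $k$, both $B_k/B_{k_-}$ and $B_{k_+}/B_{k+1}$ are at least
$$\Lambda=\Big(1+\frac{d-1}{2k}\Big)^{\delta k/2}.$$

We claim that $\Lambda/(d\log T)\to\infty$. The expression for $\Lambda$ is increasing in $k$, and $k\to\infty$, so $\log\Lambda/\log d\to\infty$. If $k\le d$, then $\log T=O(d)$ and the claim follows. If $k>d$, then $\log\Lambda\ge c\delta d$, and the claim follows from $\log\log T=o(d)$.

For the upper bound, use Theorem 4 with $\kappa=C\delta^{-6}d\log T/T$. Then $\kappa L_{k_-}\le2\kappa B_k/\Lambda=o(\tau_k^2)$. By (2),
$$\mathcal R(T)\le(1+\delta+o(1))\,\tau_{k_-}.$$

For the lower bound, use Theorem 3 with $\kappa=\delta^2\sigma^2/T$. Since the eigenvalues decrease,
$$\lambda_{k_+}\le\frac{\tau_k^2}{L_{k_+}-L_k}\le\frac{\tau_k^2}{(\Lambda-2)B_{k+1}}=o(1/T).$$
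Thus eventually $\Psi(\kappa)\ge\tau_{k_+}^2$, and $\mathcal S(T)\ge(1-\delta)\tau_{k_+}$. By Lemma 16(2), $\tau_{k_\pm}/\tau_k=1+O(\delta)+o(1)$. Letting $\delta\to0$ proves the main formula.

The explicit forms follow from Stirling's formula.

1. If $\log T=o(d)$, then $k=o(d)$ and $\log T\sim k\log(d/k)$. Hence $k\sim\log T/\log(d/\log T)$.
2. If $k\sim ud$, then $\log B_k\sim d\big((1+u)\log(1+u)-u\log u\big)$. The function of $u$ is strictly increasing, so $\log T\sim\rho d$ determines the limit of $k/d$.
3. If $d=o(\log T)$, then $k/d\to\infty$ and $B_k^{1/(d-1)}\sim ek/d$. Also $(k+k^2/d)^\nu=(k/d)^{2\nu}e^{o(d)}$. Hence $ek/d\sim T^{1/(2\nu+d-1)}$. ∎

### C.4 Proof of Corollary 9

**Part 1.** For a Poisson law, $\bar\tau_k^2\sim c_{k+1}=e^{-\beta}\beta^{k+1}/(k+1)!$. Since $k^2=o(d)$, Lemma 16(1) gives $\tau_k^2\sim c_{k+1}$.

Apply Theorem 5 with $\varepsilon=\tau_k/k=k^{-O(k)}$. It requires $d^k\exp(O(k\log\log d))=d^{k+o(1)}$ rounds, so $\mathcal R(T)\le(1+1/k)\tau_k$. On the other hand, (1) gives $N_{k+1}\ge(d-2)^{k+1}/(k+1)!=d^{k+1-o(1)}$. Theorem 3 with $\kappa=1/N_{k+1}$ then gives $\mathcal S(T)\ge(1-o(1))\tau_k$.

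**Part 2.** For the lower bound, take $\kappa=\sigma^2/(4T)$ in Theorem 3, and use $\Psi(s/T)\ge\min(s,1)\Psi(1/T)$.

For the upper bound, (1) and (6) give
$$b_j\le C(j+1)b_{j+1},\qquad dN_j\le3(j+1)N_{j+1}.\tag{7}$$
In particular $\tau_0^2\ge c$, so (2) gives $\Psi(1/T)\ge c\min(1,d/T)$.

Let $\kappa=C_1d\log T/T$, with $C_1$ large enough for Theorem 4 with $\delta=1$. If $\kappa>1$, then $\Psi(1/T)\ge c/\log T$, and the trivial bound $\mathcal R(T)\le2$ suffices. Otherwise $\kappa\le C\log T\cdot\Psi(1/T)$.

By Lemma 16(1) and the Poisson tail bound, there is $j_0\le C\log T$ with $\tau_{j_0}^2\le1/T\le\kappa$. For $j\le j_0$, (7) gives
$$\min(b_j,\kappa N_j)\le C\log^2T\cdot\min(b_{j+1},N_{j+1}/T).$$
Summing over $j$, we obtain $\kappa+\Psi(\kappa)\le C\log^2T\cdot\Psi(1/T)$. Theorem 4 completes the proof. ∎
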